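# Time derivative of the temperature in the Stefan problem: the exact range of $L_r$ estimates and approximation of control problems with rate constraints

Claude

*Autonomous unpublished manuscript*

**Abstract—** The equation $\partial_t\beta(y)-\Delta y\ni g$ is considered in a bounded Lipschitz domain with zero initial and boundary data. For every enthalpy graph $\beta$ of slope at least one and linear growth we prove $\|y_t\|_{L_r}\le\frac{r}{2(r-1)}\|g\|_{L_r}$ for $1<r\le2$. The same estimate holds for the implicit finite difference scheme. For the two-phase Stefan problem with melting temperature zero, this range of $r$ is exact in every dimension, and the time derivative of the implicit scheme converges in $L_r$ for $1<r<2$. In contrast, if $\tau=O(h^2)$, limits of mesh states with a pointwise bound on the time derivative contain no classical moving front. Mesh optimal control problems with such bounds can therefore fail to converge, even when the bounds are inactive at the exact solution. For the implicit scheme, a slowly growing $L_r$ penalty with $r<2$ restores convergence.

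**Index Terms—** Stefan problem, maximal regularity, enthalpy scheme, optimal control, constraints on time derivative

## I. Problem formulation

Let $\Omega\subset\mathbb R^n$, $n\ge1$, be a bounded Lipschitz domain and $Q_t=\Omega\times(0,t)$. We write $\|\cdot\|_r$ for the norm of $L_r(Q_T)$, $\int$ for the integral over $Q_T$, and $v^\pm=\max(\pm v,0)$. The state problem describes heat conduction with a change of phase:

$$e_t-\Delta y=g,\quad e\in\beta(y)\ \text{ in }Q_T;\qquad y=0\text{ on }\partial\Omega\times(0,T);\qquad e=0\text{ for }t=0.\tag{1}$$

Here $y$ is the temperature, $e$ is the enthalpy, and $\beta(y)=y+\gamma(y)$, where $\gamma$ is a maximal monotone graph of at most linear growth on $\mathbb R$ with $0\in\gamma(0)$. By the *Stefan case* we mean

$$e=b(y)+\chi,\qquad b(y)=c_+y^+-c_-y^-,\qquad \chi\in\ell H(y),\tag{2}$$

where $H$ is the Heaviside graph, $\ell>0$ is the latent heat, and $c_\pm\ge1$ (a normalization of time).

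For $g\in L_2(Q_T)$, problem (1) has a unique weak solution $y\in L_2(0,T;H_0^1(\Omega))$, $e\in L_2(Q_T)$, and $y_t\in L_2(Q_T)$. The map $g\mapsto(y,e)$ is Lipschitz continuous in $L_1(Q_T)$, which defines the solution for all $g\in L_1(Q_T)$ (cf. [2], [3]).

Given $f,y_d\in L_2(Q_T)$, constants $\alpha,\bar u>0$ and a segment $I=[y_{\min},y_{\max}]\ni0$, the optimal control problem is

$$\begin{gathered}J^*=\inf_{(y,u)\in K}J(y,u),\qquad J(y,u)=\tfrac12\|y-y_d\|_2^2+\tfrac\alpha2\|u\|_2^2,\\ K=\{(y,u):\ |u|\le\bar u\text{ and }y_t\in I\text{ a.e., (1) holds with }g=f+u\}.\end{gathered}\tag{3}$$

For $\beta(y)=y$ this is the problem of Laitinen and Lapin [1], who impose the constraint on the difference quotient in a weighted scheme and construct Uzawa-type methods. The constraint limits the heating and cooling rates, as is required in melting and solidification. With a change of phase, two questions precede any iterative method: how far does the source control $y_t$, and does the difference quotient approximate $y_t$?

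For the heat equation, $\|y_t\|_r\le C\|g\|_r$ for all $1<r<\infty$ (cf. [2], and [4] for explicit constants). For the Stefan problem the case $r=2$ is classical. Convergence of mesh approximations is known for the temperature ([5], [6]) and for control problems without rate constraints [7]. Step-like temperature histories are a familiar defect of the enthalpy scheme [8], and a vanishing phase can produce singularities [9]. We know of no estimate of $\|y_t\|_r$ by $\|g\|_r$ with $r\ne2$, and of no theorem on strong convergence of the mesh time derivative.

We show that $r=2$ is the threshold in the first question (Theorems 1 and 2). For $\tau=O(h^2)$ it is also the threshold in the second (Theorems 3 and 4). Theorem 5 gives the consequences for (3). Theorem 1 holds for general $\beta$, and the other theorems concern the Stefan case. Only $y_t$ is estimated, since $e_t$ and $\Delta y$ are singular on a moving front.

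## II. Finite difference approximation of the state problem

Let $\omega_x$ consist of the nodes $x\in h\mathbb Z^n$ whose cells $x+(-h/2,h/2)^n$ lie in $\Omega$. Mesh functions vanish at all other nodes. Let $t_j=j\tau$ and $M\tau=T$. A mesh function $v$ is identified with the function equal to $v_j(x)$ on the cell of $x$ for $t_{j-1}<t\le t_j$. Smooth functions enter mesh formulas through their nodal values. We denote by $(\cdot,\cdot)$ the inner product of $L_2(\Omega)$ and put $\partial v_j=(v_j-v_{j-1})/\tau$.

The approximation $A$ of $-\Delta$ and its energy are given by

$$(Av,w)=h^{n-2}\sum_{\{x,x'\}}(v(x)-v(x'))(w(x)-w(x')),\qquad\Phi(v)=\tfrac12(Av,v),$$

where the sum runs over pairs of neighbouring nodes. The matrix $A$ is positive definite, its off-diagonal entries are nonpositive, and $\|A\|\le4nh^{-2}$. Clearly,

$$(Av,w)\ge0\quad\text{if all points }(v(x),w(x)),\ x\in h\mathbb Z^n,\text{ lie on one monotone graph.}\tag{4}$$

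This applies to the pair $[v]_k$, $v-[v]_k$, where $[v]_k=\max(-k,\min(v,k))$. We also use the identities

$$\begin{aligned}\tau(Av_j,\partial v_j)&=\Phi(v_j)-\Phi(v_{j-1})+\tau^2\Phi(\partial v_j),\\ \tau(Av_{j-1},\partial v_j)&=\Phi(v_j)-\Phi(v_{j-1})-\tau^2\Phi(\partial v_j).\end{aligned}\tag{5}$$

The enthalpy scheme with weight $\delta\in[0,1]$ is

$$\partial e_j+A(\delta y_j+(1-\delta)y_{j-1})=g_j,\quad e_j\in\beta(y_j),\quad j=1,\dots,M,\qquad y_0=e_0=0.\tag{6}$$

Each step is a strongly convex minimization problem, so (6) has a unique solution. We put $p=\partial y$. **Unless stated otherwise, $\delta=1$.**

Limits are taken along a sequence of meshes with $h,\tau\to0$. Where needed, a superscript $h$ distinguishes mesh functions from the solution and data of (1). The following lemma is essentially standard.

**Lemma 1.** *Let $g^h\rightharpoonup g$ in $L_2(Q_T)$. Then $y^h\to y$ and $p^h\rightharpoonup y_t$ in $L_2(Q_T)$, and*

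$$\max_j|y^h_j-\bar y_j|\to0\quad\text{in }L_2(\Omega),\tag{7}$$

*where $\bar y_j$ is the cell average of $y(\cdot,t_j)$. In the Stefan case, along a subsequence, $\Phi(y^h(t))\to\frac12\int_\Omega|\nabla y(t)|^2dx$ for a.e. $t$.*

*Proof.* Multiplication of (6) by $p_j$ gives

$$\sum_{j\le m}\tau(\partial e_j,p_j)+\Phi(y_m)\le\sum_{j\le m}\tau(g_j,p_j).\tag{8}$$

Since $p\,\partial e\ge p^2$, all first difference quotients of $y^h$ are bounded in $L_2$. Hence $y^h$ is relatively compact and $e^h$ is bounded in $L_2$. By maximal monotonicity of $\beta$, every limit pair solves (1), and uniqueness gives convergence of the whole sequence. For $v=y^h-\bar y$ we have $\int_\Omega\max_jv_j^2\,dx\le2\|v\|_2\|\partial v\|_2\to0$.

In the Stefan case $y_j\,\partial\chi_j\ge0$. Multiplication of (6) by $y_j$ therefore gives

$$\limsup\sum_j\tau(Ay_j,y_j)\le\int(g-b(y)_t)\,y .$$

The right side equals $\int|\nabla y|^2$. To see this, test (1) with $\zeta(t)y$, where $\zeta(T)=0$, use $\chi(\zeta y)_t=\ell(\zeta y^+)_t$, and let $\zeta\uparrow1$. So the mesh gradients converge strongly in $L_2$, and the last claim follows. ∎

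## III. Estimates of the time derivative

We test the scheme with the derivative of a copy of $y$ that obeys a rate constraint. The argument uses an inequality of Hilpert type from the theory of hysteresis [10]. Inequalities of the form (11), and their integration in $\lambda$, come from the theory of Burkholder's function [11]; see [12] for its recent application to the Beurling–Ahlfors transform.

For $\lambda>0$ define

$$z_0=0,\qquad z_j=z_{j-1}+[\,y_j-z_{j-1}]_{\tau\lambda},\qquad q=\partial z,$$

and put $\rho=\max(|p|,|g|/2)$, $\theta=\min(\rho,\lambda)$. Since $\theta$ is the point of $[\min(|p|,\lambda),\lambda]$ nearest to $|g|/2$,

$$\theta(|g|-\theta)=\max\{s(|g|-s):\ \min(|p|,\lambda)\le s\le\lambda\}.\tag{9}$$

**Lemma 2.** *For every $m\le M$,*

$$\sum_{j\le m}\tau(q_j,q_j)+\Phi(z_m)\le\sum_{j\le m}\tau(g_j,q_j).\tag{10}$$

*Moreover,*

$$\int\theta^2\le\int|g|\,\theta.\tag{11}$$

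*Proof.* Let $w=y-z$. Then $|q|\le\lambda$, and $q=\lambda\operatorname{sign}w$ wherever $w\ne0$. Put $\gamma_j=e_j-y_j\in\gamma(y_j)$. Choose $\tilde\gamma_j\in\gamma(z_j)$ with $\tilde\gamma_j=\gamma_j$ wherever $z_j=y_j$. Both $v_j=w_j$ and $v_j=\gamma_j-\tilde\gamma_j$ satisfy $v_0=0$ and $q_jv_j=\lambda|v_j|$. Hence

$$q_j\,\partial v_j\ge\lambda\,\partial|v|_j.\tag{12}$$

Monotonicity of $\gamma$ gives $q_j\partial\tilde\gamma_j\ge0$, so $\sum_{j\le m}\tau q_j\partial\gamma_j\ge0$ at every node.

By (4), $(Aw_j,q_j)\ge0$. By (5), $\sum_{j\le m}\tau(Az_j,q_j)\ge\Phi(z_m)$. Since $g_j-p_j=\partial\gamma_j+Ay_j$, we obtain

$$\sum_{j\le m}\tau(g_j-p_j,q_j)\ge\Phi(z_m).$$

Adding the sum of (12) for $v=w$ proves (10).

The last display also shows that $E=(g-p)q+\lambda\,\partial|w|$ has a nonnegative integral. It remains to bound $E$ pointwise by (9).

If $w_j\ne0$, then $|q|=\lambda$, and (12) gives

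$$E\le(g-p)q+q(p-q)\le\lambda(|g|-\lambda).$$

If $w_j=0$, then $E=(g-p)q-\lambda|p-q|$. As a function of $q\in[-\lambda,\lambda]$, this expression attains its maximum at $q=\pm\lambda$ or, when $|p|\le\lambda$, at $q=p$. At $q=\pm\lambda$ the preceding bound holds again. At $q=p$ the value is at most $|p|(|g|-|p|)$. Thus $E\le\theta(|g|-\theta)$ in all cases. ∎

**Theorem 1.** *Let $1<r\le2$ and $g\in L_r(Q_T)$. The solution of (1) satisfies*

$$\|y_t\|_r\le\frac{r}{2(r-1)}\,\|g\|_r.\tag{13}$$

*If $g\in L_2(Q_T)$, then also $\lambda\,|\{|y_t|\ge\lambda\}|\le\|g\|_1$ for all $\lambda>0$. Both estimates hold for the implicit scheme on every mesh, with $p$ in place of $y_t$.*

*Proof.* We first prove (11) for problem (1) with $g\in L_2$, using $y_t$ in place of $p$. Let $g^h$ be the cell averages of $g$. By (10), along a subsequence, $z^h\to z$ and $q^h\rightharpoonup z_t$ in $L_2$, with

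$$|z_t|\le\lambda,\qquad\int z_t^2\le\int gz_t.$$

The equality $\int(y^h-z^h)q^h=\lambda\int|y^h-z^h|$ passes to the limit. Hence $|z_t|=\lambda$ a.e. on $\{y\ne z\}$, while $z_t=y_t$ a.e. on $\{y=z\}$. So $s=|z_t|$ is admissible in (9), and (11) follows.

The rest of the proof is the same for (1) and (6). The weak type estimate follows directly from (11) and $\theta\le\lambda$. Letting $\lambda\to\infty$ gives (13) for $r=2$. For $1<r<2$, multiply (11) by $\lambda^{r-3}$ and integrate over $\lambda>0$:

$$\frac{2}{r(2-r)}\int\rho^r\le\frac1{(r-1)(2-r)}\int|g|\rho^{r-1}.$$

Since $\rho\in L_2\subset L_r$, Hölder's inequality gives (13). For general $g\in L_r$, approximate $g$ by functions from $L_2$ and use weak compactness in $L_r$. ∎

**Theorem 2.** *In the Stefan case, for every $n\ge1$, there is $g\in L_\infty(Q_T)$ such that $y_t\notin L_r(Q_T)$ for every $r>2$. An estimate $\|y_t\|_r\le C\|g\|_r$, $1\le r\le\infty$, holds if and only if $1<r\le2$.*

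*Proof.* After a translation and a parabolic rescaling we may assume $[0,1]^n\subset\Omega$. We construct a front that jumps across many thin liquid layers.

*The front.* Let $\sigma=\min(T/3,1/10)$, and let $\varepsilon_i$, $i\ge1$, be proportional to $1/(i\ln^2(i+1))$ with $\sum\varepsilon_i=\sigma$. Put $T_0=T-2\sigma$, $T_1=T-\sigma$, $T_{i+1}=T_i+\varepsilon_i$ for $i\ge1$, and

$$X(t)=\tfrac14+(t-T_0)^++\sum_{i\ge1:\ T_i<t}\varepsilon_i<\tfrac34 .$$

Let $v=0$ for $t\le T_0$. Successively on the intervals $(T_i,T_{i+1}]$, solve the one-dimensional problem

$$c_+v_t-v_{xx}=1\ \text{ for }0<x<X(t),\qquad v=0\ \text{ for }x=0\text{ and }x\ge X(t).$$

The function $v$ is continuous, and $v_x$ is square integrable by the energy estimate. The maximum principle gives $0\le v(x,t)\le x(X(t')-x)/2$ for $t\le t'$ and $x\le X(t')$. Thus the flux $F(t)=-v_x(X(t)-0,t)$ lies in $[0,\frac12]$.

Define $m(X(t))=F(t)$ for $t\in(T_0,T)$, and $m=0$ elsewhere. In particular, $m=0$ in the gaps that $X$ jumps over. Since $X'=1$ between the jumps, for $t>T_0$ we have, in the sense of distributions,

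$$c_+v_t-v_{xx}-\big(m\,1_{\{x>X(t)\}}\big)_t=1_{\{x<X(t)\}}.$$

Take a nonzero $\zeta=\zeta_1(x_1)\zeta_2(x_2,\dots,x_n)\in C_0^\infty((0,1)^n)$ with $0\le\zeta\le1$ and $\zeta_1=1$ on $[\frac18,\frac34]$. Set

$$y=\ell\,\zeta\,v(x_1,t),\qquad\chi=\ell\min(t/T_0,1)\big(1-\zeta\,m(x_1)1_{\{x_1>X(t)\}}\big).$$

Then $\chi\in\ell H(y)$. Interior estimates bound $v_x$ on the support of $\zeta_1'$. So this pair solves (1), (2) with a bounded $g$.

*The lower bound.* Fix $i\ge1$ and put $X_i=X(T_i)$. For $T_0\le t\le T_i$ we have $X(t)\ge l(t):=X_i-2(T_i-t)>0$. The function

$$(2c_+)^{-1}(t-T_0)\,x\,(l(t)-x)$$

is a subsolution in $0<x<l(t)$. Consequently $v(x,T_i)\ge c(X_i-x)^+$ for $|x-X_i|\le\varepsilon_i$, with $c>0$ independent of $i$.

Let $W$ solve $c_+W_t=W_{xx}$ on $(-1,1)$ with zero boundary values and $W(x,0)=x^-$. For $t>T_i$ and $|x-X_i|<\varepsilon_i$, comparison gives

$$v(x,t)\ge c\,\varepsilon_i\,W\big((x-X_i)/\varepsilon_i,\ (t-T_i)/\varepsilon_i^2\big).$$

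The rectangles $R_i=(X_i,X_i+\varepsilon_i)\times(T_i,T_i+\varepsilon_i^2)$ are disjoint, and $v$ vanishes on their lower sides. Hence $\int_{R_i}|v_t|\ge c'\varepsilon_i^2$, and Hölder's inequality gives $\int_{R_i}|v_t|^r\ge(c')^r\varepsilon_i^{3-r}$. The sum over $i$ diverges for every $r>2$.

*The case $r=1$.* Take $g=2\ell/T$ for $t<T/2$, so that $y=0$ and $\chi=\ell$ at $t=T/2$. Afterwards let $g\ge0$ approximate a Dirac mass at an interior point. Then $y$ solves the heat equation and approximates its Green function, whose time derivative is not integrable near the pole. Thus $\|y_t\|_1\to\infty$ while $\|g\|_1$ stays bounded. ∎

## IV. Convergence of the mesh time derivative

From now on we consider the Stefan case. Put $d=\partial\chi$, and let $c_j\ge1$ be the mean of $b'$ between $y_{j-1}$ and $y_j$, with $b'(0):=c_+$. The implicit scheme becomes

$$c\,p+d+Ay^h=g^h,\qquad d\,p\ge0.\tag{14}$$

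If $g^h\rightharpoonup g$ in $L_2$, then $c\to b'(y)$ in measure on $\{y\ne0\}$. Since $y_t=0$ a.e. on $\{y=0\}$, it follows that

$$c\,y_t\to b(y)_t\quad\text{in }L_2(Q_T).\tag{15}$$

The next lemma separates $y_t$ from the release of latent heat.

**Lemma 3.** *Let $g^h\rightharpoonup g$ in $L_2(Q_T)$ and $0<\eta\le1$. There is $\psi\in C_0^\infty(Q_T)$ such that*

$$\|\psi-y_t\|_2\le\eta,\qquad\limsup\sum_j\tau(|d_j|+|d_{j-1}|,|\psi_j|)\le\eta\qquad(d_0:=0).$$

*Proof.* For $k\in\{0,\ell\}$ consider the mesh function

$$\mu^k=|g^h|\,1_{\{y^h\le0\}}-\partial\big((e^h-k)^-\big)-A\big((y^h)^-\big).$$

It is nonnegative. Indeed, at a node where $e_j<k$ we have $y_j\le0$, $\partial((e-k)^-)_j\le-\partial e_j$ and $A(y_j^-)\le-Ay_j$. At a node where $e_j\ge k$ we have $y_j\ge0$, and both subtracted terms are nonpositive.

Since $(e-\ell)^--e^-=\ell-\chi$, we get $d=\mu^\ell-\mu^0$. Hence $|d|\le\mu^0+\mu^\ell$.

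Let $0\le\zeta\in C_0^\infty(Q_T)$. Summation by parts gives

$$\int\mu^k\zeta=\int_{\{y^h\le0\}}\big(|g^h|\zeta+(e^h-k)^-\zeta_t\big)-\int\nabla y^-\cdot\nabla\zeta+o(1).$$

The measure of $\{y^h\le0<y\}$ tends to zero, so

$$\limsup\int|d|\,\zeta\le C\Big(\int_{\{y\le0\}}\big(\zeta^2+\zeta_t^2+|\nabla\zeta|^2\big)\Big)^{1/2},\tag{16}$$

with $C$ independent of $\zeta$. The same computation applies when $d$ is shifted by one time step. The substitution $(y,e,g)\to(-y,\ell-e,-g)$ shows that $\{y\le0\}$ may be replaced by $\{y\ge0\}$.

Since $y_t=0$ a.e. on $\{y=0\}$, there are $\psi_0\in C_0^\infty(Q_T)$ and $N>0$ with

$$\|\psi_0\min(N|y|,1)-y_t\|_2<\eta.$$

Take $0\le\vartheta\in C_0^\infty(Q_T)$ equal to one on the support of $\psi_0$. The function $\vartheta\min(Ny^\pm,1)\in H^1(Q_T)$ and its first derivatives vanish a.e. on $\{\pm y\le0\}$. For its mollifications $\zeta_\pm$, the corresponding right side of (16) is therefore arbitrarily small. Take $\psi=\psi_0(\zeta_++\zeta_-)$. ∎

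We now split $p-\psi$ by means of the play operator (cf. [10]), run backwards in time.

**Lemma 4.** *In the setting of Lemma 3, let $m\le M$ be an index, which may depend on the mesh. There is a mesh function $\kappa$ with values in $[0,1]$ such that the functions*

$$p'=\kappa(p-\psi),\qquad p''=(1-\kappa)(p-\psi)\qquad(j\le m),$$

*extended by zero for $j>m$, satisfy:*

*(i) $\limsup\|p'\|_1\le|Q_T|^{1/2}\eta$, and $p''\rightharpoonup0$ in $L_2(Q_T)$;*

*(ii) $\liminf\sum_{j\le m}\tau(Ay_j,p''_j)\ge0$;*

*(iii) $\sum_{j\le m}\tau(Ay_{j-1},\psi_j+p'_j)\le\Phi(y_m)+o(1)$.*

*Proof.* By (7), we can choose positive numbers $\epsilon\to0$ along the sequence of meshes so that the measure of

$$B=\{x:\ 2\max_j|y_j-\bar y_j|>\epsilon\}$$

tends to zero. Put $\phi_j=\tau\sum_{i\le j}\psi_i$ and $w=y^h-\phi$. Define

$$s_m=0,\qquad s_{j-1}=[\,s_j-\tau\partial w_j]_\epsilon,\qquad\xi=w-s,\qquad p'=\partial\xi,\qquad p''=\partial s .$$

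The truncation is nondecreasing and 1-Lipschitz, and $[s_j]_\epsilon=s_j$. Hence $p'$ and $p''$ have the stated form. In particular, they are bounded in $L_2$. Since $|s|\le\epsilon$, we get $p''\rightharpoonup0$.

The value $\xi_{j-1}$ is the projection of $\xi_j$ onto $[w_{j-1}-\epsilon,w_{j-1}+\epsilon]$. Put $\hat w_j=\bar y_j-\phi_j+y_m-\bar y_m$. Outside $B$ this segment contains $\hat w_{j-1}$, so

$$|\xi_j-\xi_{j-1}|+|\xi_{j-1}-\hat w_{j-1}|=|\xi_j-\hat w_{j-1}|\le|\xi_j-\hat w_j|+|\hat w_j-\hat w_{j-1}|.$$

Since $\xi_m=\hat w_m$, summation gives $\sum_{j\le m}|p'_j|\le\sum_{j\le m}|\partial\bar y_j-\psi_j|$ outside $B$. The contribution of $B$ to $\|p'\|_1$ tends to zero, and $\partial\bar y\to y_t$ in $L_2$. This proves (i).

For $v=s_j-\tau\partial w_j$ we have $s_{j-1}=[v]_\epsilon$ and $-\tau p'_j=v-[v]_\epsilon$. Thus $(As_{j-1},p'_j)\le0$ by (4). Applying (5) to $\xi$, we obtain

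$$\sum_{j\le m}\tau(Aw_{j-1},p'_j)\le\Phi(w_m)-\tau^2\sum_{j\le m}\Phi(p'_j).\tag{17}$$

Together with (5) for $w$, this yields

$$\sum_{j\le m}\tau(Aw_j,p''_j)\ge\tau^2\sum_{j\le m}\big(\Phi(\partial w_j)+\Phi(p'_j)-(A\partial w_j,p'_j)\big)=\tau^2\sum_{j\le m}\Phi(p''_j)\ge0.$$

Since $A\phi$ converges strongly in $L_2$ and $p''\rightharpoonup0$, (ii) follows.

Finally,

$$(Ay_{j-1},\psi_j+p'_j)=(Aw_{j-1},p'_j)-(A\phi_{j-1},p''_j)+(Ay_{j-1},\partial y_j)-(Aw_{j-1},\partial w_j).$$

Multiply by $\tau$ and sum. The first term gives at most $\Phi(w_m)$ by (17), and the second gives $o(1)$. By (5), the last two give

$$\Phi(y_m)-\Phi(w_m)-\tau^2\sum_{j\le m}(A\psi_j,p_j-\psi_j/2)=\Phi(y_m)-\Phi(w_m)+O(\tau).$$

This proves (iii). ∎

**Theorem 3.** *In the Stefan case, let $1<r<2$ and $g^h\to g$ in $L_r(Q_T)$. Then the implicit scheme satisfies $p^h\to y_t$ in $L_r(Q_T)$, without any relation between $h$ and $\tau$. The map $g\mapsto y_t$ is continuous in $L_r(Q_T)$.*

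*Proof. Step 1.* We show that $g^h\rightharpoonup g$ in $L_2$ implies

$$\limsup\|p^h-y_t\|_1\le|Q_T|^{1/2}\limsup\|g^h-g\|_2.\tag{18}$$

Apply Lemma 4 with $m=M$ and multiply (14) by $p''$. Pointwise, $c(p-\psi)p''\ge|p''|^2$ and $dp''\ge-|d||\psi|$. Lemmas 3 and 4 give

$$\|p''\|_2^2\le\int(g^h-c\psi)p''+\eta+o(1).$$

Write $g^h-c\psi=(g^h-g)+(g-cy_t)+c(y_t-\psi)$. By (15) and $p''\rightharpoonup0$,

$$\|p''\|_2^2\le\|g^h-g\|_2\|p''\|_2+C\eta+o(1),$$

with $C$ independent of $\eta$. Since $p=\psi+p'+p''$, letting $\eta\to0$ proves (18).

*Step 2.* Now let $g^h\to g$ in $L_r$. We reduce to Step 1 by an obstacle-type truncation, of the kind used for linear operators in [13]. For $\lambda\ge0$ and $\tilde g\in L_2$ with cell averages $\tilde g^h$, solve

$$\partial\tilde e_j+A\tilde y_j=\tilde g_j+\lambda\sigma_j,\qquad\tilde e_j\in\beta(\tilde y_j),\qquad\sigma_j\in\operatorname{Sign}(e_j-\tilde e_j),$$

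with zero initial data and $\operatorname{Sign}0=[-1,1]$. Each step is solvable. Indeed, the graph sending $\tilde y_j$ to $\tilde e_j-\tau\lambda\sigma_j$ is maximal monotone, because its inverse is a continuous nondecreasing function on $\mathbb R$.

Subtract this scheme from (6) and multiply by $\operatorname{sign}(e_j-\tilde e_j)$, with $\operatorname{sign}0=0$. By (4),

$$\max_j\|e_j-\tilde e_j\|_{L_1(\Omega)}\le\|g^h-\tilde g^h\|_1,\qquad\lambda\,|\{e^h\ne\tilde e^h\}|\le\|g^h-\tilde g^h\|_1.$$

The case $\lambda=0$ and Lemma 1 show that $y^h\to y$ in $L_1$. By Theorem 1, $p^h\rightharpoonup y_t$ in $L_r$.

For $\lambda>0$ choose $\tilde g$ with $\|g-\tilde g\|_1\le\lambda^2$. Then $p^h=\partial\tilde y^h$ outside a set of measure at most $2\lambda+o(1)$. Every subsequence has a further subsequence along which $\sigma^h$ converges weakly in $L_2$. By (18), along it $\partial\tilde y^h$ stays within $L_1$-distance $2\lambda|Q_T|+o(1)$ of a fixed function. Since $\lambda$ is arbitrary, $p^h$ is relatively compact for convergence in measure. Its weak limit is $y_t$, so $p^h\to y_t$ in measure.

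*Step 3.* Inequality (11) implies

$$\int\theta^2\le\int(2|g^h|\theta-\theta^2)\le\int\min(|g^h|^2,2\lambda|g^h|).$$

Multiply by $\lambda^{r-3}$ and integrate over $\lambda>\Lambda$:

$$\int(|p^h|^r-\Lambda^r)^+\le C_r\int\min(|g^h|^r,\Lambda^{r-2}|g^h|^2).$$

The right side tends to zero as $\Lambda\to\infty$, uniformly along the sequence. So $|p^h|^r$ is equi-integrable, and Vitali's theorem gives $p^h\to y_t$ in $L_r$.

To prove continuity, let $g^k\to g$ in $L_r$. For each $k$ choose a mesh with $h,\tau<1/k$ that approximates $g^k$ and $y^k_t$ within $1/k$ in $L_r$. Then apply the convergence just proved to this sequence of meshes. ∎

At $r=2$ there is an obstruction: a moving front dissipates energy. We measure this dissipation by increments, in the manner of [14]. For $g\in L_2(Q_T)$ put

$$D(t)=\int_{Q_t}(g-b(y)_t)\,y_t-\frac12\int_\Omega|\nabla y(t)|^2dx,$$

and extend $y,\chi,g$ by zero to negative times.

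**Lemma 5.** *For a.e. $t$,*

$$D(t)=\lim_{k\to0^+}\frac1{k^2}\int_{Q_t}\big(\chi(x,s)-\chi(x,s-k)\big)\big(y(x,s)-y(x,s-k)\big)\,dx\,ds\ge0.$$

*Suppose that, for $x$ in a measurable set $G$, the function $\chi(x,\cdot)$ has a jump of size $m(x)>0$ at a time $S(x)\in(0,t)$ where $y(x,\cdot)$ has one-sided derivatives. Then*

$$D(t)\ge\frac12\int_Gm(x)\big(|y_t(x,S+0)|+|y_t(x,S-0)|\big)dx.\tag{19}$$

*Proof.* Average (1) over $(s-k,s)$, test with $(y(s)-y(s-k))/k$, and let $k\to0$. This gives the formula at every Lebesgue point of $y:(0,T)\to H^1_0(\Omega)$. The integrand is nonnegative because $H$ is monotone. In particular, neither one-sided derivative has sign opposite to the jump. Restricting the integral to $S(x)<s<S(x)+k$ and applying Fatou's lemma gives (19). ∎

On a classical front moving with nonzero speed, the Stefan condition forces a jump of $\nabla y$. One of the derivatives in (19) is then nonzero. Hence **a solution with $D=0$ a.e. contains no piece of a classical moving front.**

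**Theorem 4.** *In the Stefan case, let $\tau\le C_0h^2$ with a fixed $C_0$.*

*(a) Let $\delta\in[0,1]$ and $g^h\rightharpoonup g$ in $L_2(Q_T)$. Suppose that $p^h$ is bounded in $L_2(Q_T)$ and $|p^h|^2$ is equi-integrable on every $Q_t$, $t<T$. Then $y^h\to y$ in $L_2(Q_T)$ and $D=0$ a.e. The hypotheses on $p^h$ hold if it is bounded in $L_r(Q_T)$ for some $r\in(2,\infty]$.*

*(b) Let $\delta=1$ and $g^h\to g$ in $L_2(Q_T)$. Then $p^h\to y_t$ in $L_2(Q_t)$ for all $t<T$ if and only if $D=0$ a.e.*

*Proof.* (a) The weighted scheme is the implicit scheme with source $g^h+(1-\delta)\tau Ap^h$. The added term is bounded in $L_2$ and tends to zero in distributions. So we may assume $\delta=1$.

Pass to the subsequence of Lemma 1. Fix $t<T$ at which the conclusions of Lemmas 1 and 5 hold. Apply Lemma 4 with $t_{m-1}<t\le t_m$; on fine meshes $m<M$. Lemma 4(i), the bound $|p'|\le|p-y_t|+|y_t-\psi|$ and equi-integrability give

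$$\limsup\|p'\|_2\le\omega(\eta),\qquad\text{where }\omega(\eta)\to0\text{ as }\eta\to0.$$

Put $a_j=g_j-c_jp_j$ and $a_0=0$. Then $a\rightharpoonup g-b(y)_t$ in $L_2$, and $Ay_j=a_j-d_j$. By Lemma 4(iii),

$$\sum_{j\le m}\tau(a_{j-1}-d_{j-1},\psi_j+p'_j)\le\Phi(y_m)+o(1).\tag{20}$$

We must estimate $d_{j-1}p'_j$, although $d$ need not be bounded in $L_2$. Where $p_j=0$ we have $|p'_j|\le|\psi_j|$, and Lemma 3 applies.

Where $p_j\ne0$, we have $y_i\ne0$ for $i=j-1$ or $i=j$. Then $\chi_i$ is an endpoint of $[0,\ell]$, so $d_id_{i+1}\le0$ and $|d_i|\le|d_{i+1}-d_i|$. In either case,

$$|d_{j-1}|\le|d_j-d_{j-1}|+|d_{j+1}-d_j|.$$

The right side is bounded in $L_2$, because

$$d_j-d_{j-1}=a_j-a_{j-1}-\tau Ap_j,\qquad\tau\|A\|\le4nC_0.$$

Passing to the limit in (20) now gives

$$\int_{Q_t}(g-b(y)_t)\psi\le\frac12\int_\Omega|\nabla y(t)|^2dx+2\eta+C\omega(\eta).$$

As $\eta\to0$ we obtain $D(t)\le0$. By Lemma 5, $D(t)=0$.

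(b) Necessity follows from (a). For sufficiency, (8) and Lemma 1 give, along a subsequence and for a.e. $t$,

$$\limsup\int_{Q_t}cp^2\le\int_{Q_t}b(y)_t\,y_t+D(t).$$

By (15) and $p\rightharpoonup y_t$, this means $\limsup\int_{Q_t}c(p-y_t)^2\le D(t)=0$. The argument applies to every subsequence. ∎

## V. Mesh optimal control problems

Let $f^h$ be the cell averages of $f$. Consider mesh controls with $|u^h|\le\bar u$ and the states given by (6) with $g^h=f^h+u^h$. Imposing the rate constraint at the nodes, as in [1], gives the value

$$J_h=\inf\{J(y^h,u^h):\ p^h\in I\},\qquad\inf\emptyset=+\infty.$$

Penalizing the constraint gives

$$J_{h,r,\varepsilon}=\min\Big\{J(y^h,u^h)+\frac1\varepsilon\int\operatorname{dist}(p^h,I)^r\Big\},\qquad0<\varepsilon\le1.$$

The minimum exists because the mesh state depends continuously on the control.

**Theorem 5.** *Consider the Stefan case in any dimension.*

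*(a) Let $K\ne\emptyset$, $\delta=1$ and $1\le r<2$. If $\varepsilon\to0$ sufficiently slowly as $h,\tau\to0$, then $J_{h,r,\varepsilon}\to J^*$. The mesh minimizers are relatively compact in $L_2\times L_2$, and all their limit points solve (3).*

*(b) There are bounded $f,y_d$ with the following property for all $\alpha,\bar u>0$ and all sufficiently large $y_{\max}$ and $-y_{\min}$. Problem (3) has a unique solution, both constraints are strictly inactive at it, and $J^*=0$. Nevertheless, for $\tau\le C_0h^2$, every $\delta\in[0,1]$ and every choice of $\varepsilon\in(0,1]$ on each mesh,*

$$\liminf J_h>0,\qquad\liminf J_{h,r,\varepsilon}>0\quad\text{for every }r\ge2.$$

*Proof.* (a) Let $(y,u)\in K$, and take the cell averages of $u$ as mesh controls. Then $J(y^h,u^h)\to J(y,u)$. By Theorem 3,

$$P_h:=\int\operatorname{dist}(p^h,I)^r\to0.$$

A diagonal choice gives mesh controls with $J(y^h,u^h)\to J^*$ and $P_h\to0$. Thus $\limsup J_{h,r,\varepsilon}\le J^*$ whenever $P_h^{1/2}\le\varepsilon\to0$.

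For the mesh minimizers, the penalty integral then tends to zero. By Lemma 1 and convexity of this integral, every weak limit point belongs to $K$. Lower semicontinuity of $J$ shows that it is optimal and that the values converge. The norms of the controls converge as well, so the convergence is strong.

(b) Let $S(x)=x_1+\text{const}$ be such that the plane $t=S(x)$ meets $\Omega\times(T/2,T)$. Take $\zeta\in C_0^\infty(\Omega\times(T/2,T))$ with $0\le\zeta\le\ell$ and $m(x):=\zeta(x,S(x))\not\equiv0$. Put

$$y_d=\zeta\,(t-S)^+,\qquad\chi=\min(2t/T,1)\big(\ell-m\,1_{\{t<S\}}\big),\qquad f=(c_+y_d+\chi)_t-\Delta y_d .$$

Then $\chi\in\ell H(y_d)$. The singular parts of $\chi_t$ and $\Delta y_d$ cancel, so $f$ is bounded. Since $y_d$ is Lipschitz continuous, the pair $(y_d,0)$ is strictly feasible for sufficiently wide bounds. It is the unique solution, and $J^*=0$. By (19), it satisfies

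$$D(t)\ge\tfrac12\int_\Omega m^2dx>0$$

for a.e. $t$ near $T$.

Suppose that one of the mesh values tends to zero along a subsequence. Then $u^h\to0$ and $\operatorname{dist}(p^h,I)\to0$ in $L_2$, so $|p^h|^2$ is equi-integrable. Theorem 4(a) gives $D=0$ a.e., a contradiction. ∎

**Implementation.** The penalty in Theorem 5(a) is a sum of convex functions of one variable. It can replace the indicator function of the rate constraint in the formulation of [1], and the inclusion for $p$ is still solved node by node. However, the state equation is now nonlinear. Theorem 5 concerns global minimizers, and we do not prove convergence of an iterative method for finding them. We also leave open whether the nodal constraint gives a convergent approximation when $\tau/h^2\to\infty$.
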